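# Fewer Rounds at No Extra Communication on Arbitrarily Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds are needed to minimize an average of $M$ unrelated convex losses on $\mathbb R^d$ to high accuracy. Cutting-plane methods take $\tilde O(d)$ rounds of one vector each. We show that the same traffic fits into polynomially fewer rounds. With $K$ vectors per message, $\tilde O(d/K+d^{3/4})$ rounds suffice on any number of machines, and the server only computes averages. On a bounded number of machines, $\tilde O(d/K+\sqrt d)$ rounds suffice. We also show that no protocol with messages of polynomial length can improve the exponent of $\sqrt d$. Conditioning, heterogeneity and accuracy enter the upper bounds only through logarithms.

## 1 Introduction

In federated learning, computing on a device is cheap and synchronizing devices is expensive. Local methods exploit this by doing more work between synchronizations. The standard problem is

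$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big\},\tag{1}$$

where only machine $m$ knows $f_m$. Khaled, Mishchenko and Richtárik (2020) asked how often the machines must communicate to solve (1). They analyzed Local SGD without assuming that the losses are similar.

Dimension-free theory has since given a discouraging answer. For condition number $\kappa$, accelerated gradient descent needs about $\sqrt\kappa$ rounds, and span-based local methods cannot do better (Arjevani and Shamir, 2015). On ill-conditioned or nonsmooth problems, cutting planes take over. They need $\tilde O(d)$ rounds and $\tilde O(d^2)$ bits per machine, and each cut must wait for the previous one.

We ask whether this waiting is necessary. *If every message is $K$ times longer, can local computation make the number of rounds $K$ times smaller?* For quadratics it can, because each machine can upload its loss in $O(d/K)$ rounds. A general convex loss has no such short description. We prove that the same linear speedup nevertheless holds for all convex losses, over a polynomial range of $K$.

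**Table 1.** High-accuracy methods for heterogeneous convex losses, up to logarithms.

| Method | Machines | Rounds | Vectors sent per machine |
|---|---|---|---|
| Accelerated gradient, ProxSkip | any | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Cutting planes | any | $d$ | $d$ |
| Path following, one universal barrier per machine | any | $\sqrt{Md}$ | $\sqrt M\,d^{3/2}$ |
| **Theorem 1** | any | $d^{3/4}$ | $d$ |
| **Theorem 2** | $O(1)$ | $\sqrt d$ | $d$ |

## 2 Related Work

### 2.1 Dimension-Free Rates

The limits of Local SGD on heterogeneous data are studied by Woodworth et al. (2020) and Patel et al. (2024). Patel et al. (2026) obtain better rates when the Hessians are similar. Without similarity, ProxSkip reaches $\tilde O(\sqrt\kappa)$ rounds (Mishchenko et al., 2022). All these rates are polynomial in a condition number or in the inverse accuracy. So are the parallel rates that Bubeck et al. (2019) obtain by Gaussian smoothing.

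### 2.2 Dimension-Dependent Rates

Tsitsiklis and Luo (1987) used cutting planes to solve (1) with $\tilde O(d^2)$ bits. Solving a distributed linear system exactly needs $\Omega(d^2)$ bits (Vempala et al., 2020). For linear programs, Assadi et al. (2019) use $\tilde O(d)$ rounds. The method of Lee and Sidford (2019) needs $\tilde O(\sqrt d)$ iterations, and it has streaming and communication-efficient implementations (Liu et al., 2020; Ghadiri et al., 2024). These rely on an explicit list of constraints. For general convex losses, we know of no earlier method with $o(d)$ rounds and $\tilde O(d^2)$ bits, even on two machines.

Several of our tools are borrowed. Optimizing the covariance of a Gaussian comes from variational inference. Our matrices $V_m$ play the role of the weights of Lee and Sidford. Controlling a large deviation through a soft maximum follows their work and that of Cohen et al. (2019). Compressed matrix updates appear in FedNL (Safaryan et al., 2022). Theorem 2 builds on the entropic barrier (Bubeck and Eldan, 2019) and on its stability in Frobenius norm (Laddha et al., 2020).

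## 3 Settings and Contributions

**Assumption 1.** Each $f_m$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. A number $D$ with $\|\nabla f_m(0)\|\le\mu D$ for all $m$ is known.

An *$\varepsilon$-solution*, for $\varepsilon\le1/2$, is a point with $\|x-x_*\|\le\varepsilon D$. The notation $\tilde O$ hides powers of $\log(Md\kappa/\varepsilon)$.

**Assumption 2.** In one round, each machine sends at most $K$ vectors to a server and receives at most $K$ vectors, where $1\le K\le d$. Each vector has $d$ entries of $\tilde O(1)$ bits. Local computation is unrestricted, and shared randomness is available.

Our contributions are as follows.

1. For every $M$, we find an $\varepsilon$-solution in $\tilde O(d/K+d^{3/4})$ rounds. The proof uses a new smoothing of (1) that can be steered with only an operator-norm estimate of one matrix.
2. We give a deterministic method with $\tilde O(Md/K+\sqrt{Md})$ rounds.
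3. We show that for bounded $M$ the second method attains the optimal exponent of $d$ in the number of rounds, while using only $\tilde O(d^2)$ bits.

## 4 Convergence Theory

Rescale so that $\mu=D=1$, which gives $\|x_*\|\le1$. Add $\frac\Lambda2(\|x\|-1)_+^2$ to every $f_m$, where $\Lambda\ge100\kappa$ is chosen later. This leaves $x_*$ unchanged and simplifies initialization. From now on,

$$I\preceq\nabla^2f_m\preceq2\Lambda I\quad\text{almost everywhere}.$$

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the operator, Frobenius and Schatten norms. Proofs are in the supplementary material.

### 4.1 Any Number of Machines

The machines share a point $x$ and an invertible matrix $S$. Each machine smooths its loss with a Gaussian of its own choice, and pays a penalty if that Gaussian is narrower than $S$. With $\xi\sim N(0,I)$ and an integer $p\geq 1$, let

$$\phi_m(x,S)=\min_{T\text{ invertible}}\Big\{\mathbb Ef_m(x+T\xi)+\frac1{2p}\|T^{-1}S\|_{2p}^{2p}\Big\}.\tag{2}$$

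For a minimizer $T_m$, define

$$V_m(x,S)=\big(S^\top(T_mT_m^\top)^{-1}S\big)^p,\qquad\Phi=\frac1M\sum_m\phi_m,\qquad V=\frac1M\sum_mV_m.$$

The matrix $V$ measures the curvature seen at scale $S$. The method keeps $V$ close to $\tau I$ while lowering $\tau$. The next lemma shows that $\Phi$ is then well conditioned in $S$ and has condition number $\tilde O(\sqrt d)$ in $x$.

**Lemma 1.** The function $\Phi$ is smooth, and strongly convex in $x$. For every vector $h$ and symmetric matrix $A$, the map $t\mapsto\Phi(x+tSh,Se^{tA})$ is convex. When $h=0$, its derivative at zero is $\langle V,A\rangle$.

Let $\mathcal H(h,A)$ be its second derivative at zero. Suppose that $\frac\tau2I\preceq V(x,S)\preceq2\tau I$ and $4\Lambda2^{-p}\le\tau\le2^p/(4\Lambda)$. Then, with $\chi=O(\sqrt d\log^2\Lambda)$,

$$\max\Big\{\frac{\|A\|_F^2}4,\frac{\|h\|^2}{8\chi}\Big\}\le\frac{\mathcal H(h,A)}\tau\le4\|h\|^2+4p\|A\|_F^2.$$

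Take $\Lambda=100\kappa$ and $p=\lceil\log_2(10^{11}\Lambda^2d/\varepsilon^2)\rceil$. Let $q$ be the least even integer with $q\ge\max\{2,\log d\}$, and set

$$\delta=\frac{10^{-5}}{pq},\qquad\rho=\frac\delta{10p},\qquad\eta=\frac\rho{24\sqrt d},\qquad\zeta=\frac{\rho^2}{18pd}.$$

> **Algorithm 1.** Start from $x=0$, $S=10^5I$, $\tau=(10^{10}\Lambda)^{p/(p+1)}$ and $\tilde G=0$. Repeat:
>
> 1. *Center.* Run accelerated gradient descent on $h\mapsto\Phi(x+Sh,S)$ to get a new $x$ with $\Phi(x,S)-\min_y\Phi(y,S)\le\zeta\tau$ (Lemma 4).
> 2. If $\tau\le\varepsilon^2/(8d)$, return $x$.
> 3. *Track.* Make low-rank updates to $\tilde G$ until $\|V(x,S)/\tau-I-\tilde G\|\le3\delta$ (Lemma 5).
> 4. *Steer.* Let $A=-\rho\,\tilde G^{q-1}/\|\tilde G^{q-1}\|_F$, or $A=0$ if $\tilde G=0$. Set $S\leftarrow Se^A$ and $\tau\leftarrow e^{-\eta}\tau$.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $0.99$, Algorithm 1 returns an $\varepsilon$-solution within

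$$\tilde O\big(d/K+d^{3/4}\big)$$

rounds. The server only averages the messages it receives.

**Linear speedup in $K$.** For $K\le d^{1/4}$, the number of rounds is $\tilde O(d/K)$. In particular, $\tilde O(d^{3/4})$ rounds and $\tilde O(d^2)$ bits per machine suffice simultaneously, for every $M$.

**Why the messages are short.** The change in $S$ typically has full rank, but it is never transmitted. Every machine computes it from $\tilde G$. Keeping $\tilde G$ accurate in operator norm costs only $\tilde O(\sqrt d)$ vectors per iteration on average.

### 4.2 Few Machines

When $M$ is small, each machine can use its own Gibbs distribution

$$\pi_m(y)\propto\exp\big(\langle\theta_m,y\rangle-\beta f_m(y)\big),$$

with mean $y_m$ and covariance $C_m$. The server holds an approximation $\tilde C_m$ of $C_m$. The parameters $\beta_0$ and $\gamma$ are given in Section 7.2.

> **Algorithm 2.** Start from $\theta_m=0$ and $\beta=\beta_0$, and upload $\tilde C_m=C_m$. Repeat:
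>
> 1. The machines send $y_m$. The server forms $x=(\sum_m\tilde C_m^{-1})^{-1}\sum_m\tilde C_m^{-1}y_m$ and returns it if $\beta\ge16\Lambda^2d/\varepsilon^2$.
> 2. Machine $m$ receives $u_m=\tilde C_m^{-1}(x-y_m)$. Set $\theta_m\leftarrow e^\gamma(\theta_m+u_m)$ and $\beta\leftarrow e^\gamma\beta$.
> 3. Machine $m$ sends each eigenpair $(\lambda,v)$ of $\tilde C_m^{-1/2}C_m\tilde C_m^{-1/2}$ with $|\log\lambda|\ge0.01$. Set $\tilde C_m\leftarrow\tilde C_m^{1/2}\big(I+\sum(\lambda-1)vv^\top\big)\tilde C_m^{1/2}$.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 returns an $\varepsilon$-solution within $\tilde O(Md/K+\sqrt{Md})$ rounds.

Much longer messages cannot remove the term $\sqrt d$.

**Theorem 3.** Fix $\alpha>0$ and $c\ge1$, and let $d$ be sufficiently large. Take $M=2$, $\kappa=5d^3$ and $\varepsilon=d^{-5}$. Every randomized protocol that uses messages of at most $d^c$ bits and finds an $\varepsilon$-solution with probability $2/3$ needs at least $d^{1/2-\alpha}$ rounds.

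**Optimal $K$.** For bounded $M$, the choice $K=\lceil\sqrt d\rceil$ gives $\tilde O(\sqrt d)$ rounds and $\tilde O(d^2)$ bits. Up to logarithms, the optimal round exponent therefore costs no more traffic than cutting planes.

**Corollary 1.** Suppose instead that each $f_m$ is convex and $B$-Lipschitz, and that $f$ has a minimizer of norm at most $R$. The bounds of Theorems 1 and 2 also hold for finding $x$ with $f(x)-f(x_*)\le\varepsilon BR$.

To see this, each machine replaces its loss by its Moreau envelope with parameter $\varepsilon R/(2B)$ and adds $\varepsilon B\|x\|^2/(4R)$. The new minimizer is $\varepsilon BR/2$-optimal for $f$. The condition number and the required inverse accuracy are polynomial in $1/\varepsilon$.

**What remains open.** For large $M$, our exponents $3/4$ and $1/2$ do not match. We also do not prove that the term $d/K$ is necessary for arbitrary messages at polynomial accuracy. The results concern communication only: the local problems are expensive and the logarithmic factors are large.

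# Supplementary Material

## 5 Basic Facts and Notation

We write $\|v\|_W^2=v^\top Wv$. A quantity is *polynomially bounded* if it is at most a fixed polynomial in $Md\kappa/\varepsilon$. We use the following known results.

**(F1)** For symmetric $B$ and $r\ge2$, Gaussian hypercontractivity gives $\|\xi^\top B\xi-\operatorname{tr}B\|_{L^r}\le\sqrt2\,r\|B\|_F$.

**(F2)** For $N,X\succeq0$ and an integer $p\ge1$, the Lieb–Thirring inequality gives $\operatorname{tr}(NXN)^p\le\operatorname{tr}(N^{2p}X^p)$. Also, $X\mapsto X^a$ is operator monotone for $0<a\le1$.

**(F3)** Every isotropic log-concave vector $Z$ in $\mathbb R^d$ satisfies $\operatorname{Var}g(Z)\le\psi^2\,\mathbb E\|\nabla g(Z)\|^2$, where $1\le\psi^2=O(\log 2d)$ (Klartag, 2023).

**(F4)** A log-concave density $\pi$ on $\mathbb R^d$ satisfies $\operatorname{Var}_\pi(\log\pi)\le d$. This is due to Nguyen and to Wang; see Chewi (2021, Theorem 3).

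**(F5)** Two players each hold a map $[n]\to[n]$. Starting from $1$, the maps are applied alternately, $k$ times in total. A public-coin protocol that finds the endpoint with probability $2/3$ using fewer than $k$ messages needs $\Omega(n/k^2)-O(k\log n)$ bits (Nisan and Wigderson, 1993).

## 6 Proofs for Any Number of Machines

### 6.1 A Preliminary Lemma

**Lemma 2.** Let $F$ be convex with Lipschitz gradient, and let $W=\nabla^2F(\xi)$ and $U=\mathbb EW$. Suppose that $W\preceq2\Lambda U$ almost surely and that $U$ has condition number at most $16\Lambda^2$. Then for all symmetric $B$,

$$\mathbb E\|B\xi\|_W^2\le\chi\operatorname{tr}(UB^2),\qquad1\le\chi=O(\sqrt d\log^2\Lambda).$$

*Proof.* By Gaussian integration by parts, $\mathbb E[W_{ij}(\xi_k\xi_l-\mathbf 1_{k=l})]$ is the fourth Hermite tensor of $F$. It is therefore symmetric in all four indices. Contracting with $B_{ik}B_{jl}$ and exchanging $j$ and $k$ gives

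$$\mathbb E\|B\xi\|_W^2=\operatorname{tr}(UB^2)+\mathbb E\big[\operatorname{tr}(BW)\,(\xi^\top B\xi-\operatorname{tr}B)\big].$$

Let $Y=\operatorname{tr}(|B|W)$. Then $|\operatorname{tr}(BW)|\le Y\le2\Lambda\,\mathbb EY$. For $r=2+\log(2\Lambda)$, this implies $\|Y\|_{L^{r/(r-1)}}\le e\,\mathbb EY$. Hölder's inequality and (F1) yield

$$\mathbb E\|B\xi\|_W^2\le\operatorname{tr}(UB^2)+4r\operatorname{tr}(|B|U)\|B\|_F.\tag{3}$$

Work in an eigenbasis of $U$, with eigenvalues $u_i$. Let $B_k$ retain the entries of $B$ for which $\max\{u_i,u_j\}\in(2^{k-1},2^k]$. Its range lies in the span of the eigenvectors with $u_i\le2^k$. Hence

$$\operatorname{tr}(|B_k|U)\le2^k\sqrt d\,\|B_k\|_F,\qquad\operatorname{tr}(UB_k^2)=\sum_{i,j}\frac{u_i+u_j}2(B_k)_{ij}^2\ge2^{k-2}\|B_k\|_F^2.$$

By (3), $\mathbb E\|B_k\xi\|_W^2\le(1+16r\sqrt d)\operatorname{tr}(UB_k^2)$. There are $O(\log\Lambda)$ nonzero pieces, and $\sum_k\operatorname{tr}(UB_k^2)=\operatorname{tr}(UB^2)$. Cauchy–Schwarz completes the proof. ∎

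### 6.2 Proof of Lemma 1

The objective in (2) is a smooth function of $x$, $SS^\top$ and $TT^\top$. It tends to infinity as $TT^\top$ becomes singular or unbounded, so a minimizer exists.

Fix any $T$. Multiplying it on the right by an orthogonal matrix, assume that $N=T^{-1}S$ is symmetric positive definite. Let $W=T^\top\nabla^2f_m(x+T\xi)T$. For symmetric $A,B$, let $J(t)$ be the objective at $(x+tSh,\,Se^{tA},\,Te^{tB})$. Differentiation and Gaussian integration by parts give

$$J'(0)=\langle\mathbb E\nabla f_m(x+T\xi),Sh\rangle+\operatorname{tr}(B\,\mathbb EW)+\operatorname{tr}\big(N^{2p}(A-B)\big),\tag{4}$$

$$J''(0)=\mathbb E\|Nh+B\xi\|_W^2+\operatorname{tr}(B^2\,\mathbb EW)+\Pi(A,B).\tag{5}$$

Here $\Pi$ is the second derivative at zero of $\frac1{2p}\operatorname{tr}(e^{2tA}Ne^{-2tB}N)^p$.

**The penalty.** Diagonalize $N$, with eigenvalues $n_i$, and put

$$c_{ij}(k)=\tfrac12\big(n_i^kn_j^{2p-k}+n_j^kn_i^{2p-k}\big).$$

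Let $a_{ij}$ and $b_{ij}$ be the sums of $c_{ij}(k)$ over the even and the odd $k\in\{0,\dots,2p-1\}$. Differentiating the $2p$ exponentials in pairs gives

$$\Pi(A,B)=2\sum_{i,j}\big[a_{ij}(A_{ij}^2+B_{ij}^2)-2b_{ij}A_{ij}B_{ij}\big].$$

The function $c_{ij}$ is convex, and $c_{ij}(0)=c_{ij}(2p)$. Therefore $0\le b_{ij}\le a_{ij}$ and $c_{ij}(0)\le a_{ij}\le p\,c_{ij}(0)$. Each bracket is at least $\frac12a_{ij}(A_{ij}-B_{ij})^2$. Consequently,

$$\Pi(A,B)\ge\operatorname{tr}\big(N^{2p}(A-B)^2\big),\qquad\Pi(A,0)\le2p\operatorname{tr}(N^{2p}A^2).\tag{6}$$

**Eliminating $T$.** These formulas apply at every base point, so $J''>0$ whenever $B\ne0$. Any two covariances are joined by a curve $Te^{2tB}T^\top$. The optimal covariance is thus unique, and it is smooth in $(x,S)$ by the implicit function theorem. At the optimum, (4) gives

$$\mathbb EW=N^{2p}=V_m,\qquad S^\top\,\mathbb E\nabla^2f_m(x+T\xi)\,S=V_m^{1+1/p}.\tag{7}$$

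The derivative of $\phi_m$ in direction $A$ is $\langle V_m,A\rangle$. Its second derivative $\mathcal H_m(h,A)$ is the minimum of (5) over $B$. The first term of (5) is at least $\mathbb E\|Sh+TB\xi\|^2\ge\|Sh\|^2$. This proves the convexity claims.

**The bounds.** Let $U=(S^\top S)^{p/(p+1)}$. By (7) and (F2), $U\preceq V_m\preceq2\Lambda U$ for every $m$. Hence $V/(2\Lambda)\preceq V_m\preceq2\Lambda V$, and the spectrum of $V_m$ lies in $[\tau/(4\Lambda),4\Lambda\tau]$. It follows that Lemma 2 applies to $\xi\mapsto f_m(x+T\xi)$, and that

$$\tfrac12V_m\preceq V_m^{1+1/p}\preceq2V_m.$$

Taking $B=0$ in (5) gives $\mathcal H_m\le2h^\top V_mh+2p\operatorname{tr}(V_mA^2)$. By (6), the last two terms of (5) sum to at least $\frac12\operatorname{tr}(V_mA^2)$. Finally, for every $B$,

$$\tfrac12h^\top V_mh\le\mathbb E\|Nh\|_W^2\le2\,\mathbb E\|Nh+B\xi\|_W^2+2\chi\operatorname{tr}(V_mB^2)\le2\chi J''(0).$$

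Averaging over $m$ proves the lemma. ∎

### 6.3 Three More Lemmas

Let $x(S)$ minimize $\Phi(\cdot,S)$. Write $\Psi(S)=\Phi(x(S),S)$ and $\bar V(S)=V(x(S),S)$. By Lemma 1, these are smooth. The map $t\mapsto\Psi(Se^{tA})$ is convex, and its derivative at zero is $\langle\bar V(S),A\rangle$.

**Lemma 3.** Let $\Delta=\Phi(x,S)-\Psi(S)$, $V=V(x,S)$ and $\bar V=\bar V(S)$. Then:

(a) $f(x)-f(x_*)\le\Delta+\frac32\operatorname{tr}\bar V$.

(b) $\big|\|v\|_V-\|v\|_{\bar V}\big|\le\sqrt{2p\Delta}$ for every unit vector $v$.

(c) If $2p\|A\|\le1$, then $\Phi(x,Se^A)-\Psi(Se^A)\le\Delta+\langle V-\bar V,A\rangle+2p\operatorname{tr}(VA^2)$.

*Proof.* Jensen's inequality gives $f(x)\le\Phi(x,S)$. Take $T_m$ and $V_m$ at $(x(S),S)$, and let $X_m=x(S)+T_m\xi$. Convexity, integration by parts and (7) give

$$f_m(x_*)\ge\mathbb Ef_m(X_m)+\langle\mathbb E\nabla f_m(X_m),x_*-x(S)\rangle-\operatorname{tr}V_m.$$

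The expected gradients average to zero, and the penalty equals $\operatorname{tr}V_m/(2p)$. This proves (a).

Keeping the minimizers at $(x,S)$ fixed and using (F2), we get

$$\Psi(S)+\langle\bar V,A\rangle\le\Psi(Se^A)\le\Phi(x,Se^A)\le\Phi(x,S)+\frac1{2p}\operatorname{tr}\big(V(e^{2pA}-I)\big).$$

Part (c) follows from $e^z\le1+z+z^2$ for $|z|\le1$. For (b), set $a=v^\top\bar Vv$, $b=v^\top Vv$ and $A=\frac{\log(a/b)}{2p}vv^\top$. Then

$$2p\Delta\ge a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2.\qquad∎$$

**Lemma 4.** Let $\varphi$ be smooth and convex with minimum zero. Suppose that $aI\preceq\nabla^2\varphi\preceq bI$ on $\{\varphi\le\Delta\}$. From a point with $\varphi\le\Delta/100$, accelerated gradient descent reaches $\varphi\le\omega\le\Delta/100$ in $O(\sqrt{b/a}\log(\Delta/\omega))$ steps. Gradient errors of norm at most $\sqrt{a\omega}/4$ are allowed.

*Proof.* Let $\alpha=\sqrt{a/b}$, start from $v=x$, and iterate

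$$y=\frac{x+\alpha v}{1+\alpha},\qquad x^+=y-\frac{\nabla\varphi(y)}b,\qquad v^+=(1-\alpha)v+\alpha y-\frac\alpha a\nabla\varphi(y).$$

Let $z$ be the minimizer and $\mathcal E=\varphi(x)+\frac a2\|v-z\|^2$. The standard estimate $\mathcal E^+\le(1-\alpha)\mathcal E$ (Nesterov, 2004) uses convexity, and the Hessian bounds only on the segments $[y,z]$ and $[y,x^+]$. Both segments lie in the sublevel set if $y$ does.

In that set, a gradient step shows that $\|\nabla\varphi\|^2\le2b\varphi$, so $\sqrt\varphi$ is $\sqrt{b/2}$-Lipschitz. Since $\|y-x\|\le2\sqrt{2\mathcal E/b}$, we have $\varphi(y)\le9\mathcal E$ whenever $9\mathcal E<\Delta$.

A gradient error $e$ changes $\sqrt{\mathcal E^+}$ by at most $\|e\|/\sqrt b$. Induction gives

$$\sqrt{\mathcal E_k}\le(1-\alpha/2)^k\sqrt{\Delta/50}+\sqrt\omega/2.$$

This keeps $9\mathcal E_k<\Delta$ and proves the claim. ∎

**Lemma 5.** Let $n$ and $1/\delta$ be polynomially bounded. Let $\hat G_1,\dots,\hat G_n$ be chosen adaptively, each an average of polynomially bounded symmetric matrices held by the machines. Suppose that $\|\hat G_1\|\le1$ and $\|\hat G_{k+1}-\hat G_k\|_F\le\delta\le1$. With probability $0.99$, the machines can maintain a shared $\tilde G$ with $\|\hat G_k-\tilde G\|\le3\delta$, using a total of

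$$\tilde O\big(n+(n\sqrt d+d/\delta^2)/K\big)$$

rounds of averaging.

*Proof.* Start from $\tilde G=0$, and let $E=\hat G_k-\tilde G$. A *pass* draws a shared Gaussian matrix $\Omega\in\mathbb R^{d\times K}$ and computes $Y=E^r\Omega$ in $r$ rounds. It then takes an orthonormal basis $Z$ of the range of $Y$ and computes $EZ$. With $P=ZZ^\top$, it adds $PE+EP-PEP$ to $\tilde G$. The new error is $(I-P)E(I-P)$, so $\|E\|_F^2$ falls by at least $\|EZ\|_F^2$. We stop after the first pass in which $\|EZ\|_F^2<K\delta^2/8$.

Let $\Omega_1$ be the $K\times K$ block of $\Omega$ along the $K$ eigenvectors of $E$ whose eigenvalues are largest in magnitude. With probability $0.99$, both $\|\Omega\|$ and $\|\Omega_1^{-1}\|$ are polynomially bounded in each of polynomially many passes. Choose $r=\tilde O(1)$ so that

$$\nu=2^{-r}(\|\Omega\|+1)\|\Omega_1^{-1}\|$$

is a sufficiently small inverse polynomial. Entries of $\tilde O(1)$ bits keep the rounding error in $Y$ below $(\delta/2)^r$.

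Suppose that $E$ has at least $K$ eigenvalues of magnitude at least $\delta$. For any unit vector $c$, we have $\|Yc\|\ge\delta^r/(2\|\Omega_1^{-1}\|)$. The component of $Yc$ along eigenvalues of magnitude below $\delta/2$ has norm at most $(\delta/2)^r(\|\Omega\|+1)$. So $Z$ has $K$ columns, and each has a component of norm at most $2\nu$ along those eigenvalues. Hence $\|EZ\|_F^2\ge K\delta^2/5$, and we do not stop.

Otherwise, every unit eigenvector with eigenvalue $|\lambda|\ge2\delta$ lies within $\nu$ of the range of $Y$. To see this, apply $Y$ to $\lambda^{-r}$ times the corresponding column of $\Omega_1^{-1}$. The new error then has norm at most $2\delta+d\nu^2\|E\|\le2.5\delta$. This proves correctness on stopping.

Computing $EZ$ to inverse-polynomial accuracy preserves these conclusions, with the final bound $3\delta$. Each pass that does not stop then reduces $\|E\|_F^2$ by at least $K\delta^2/9$. Initially $\|E\|_F^2\le d$. Each change of target adds at most $6\sqrt d\,\delta^2+\delta^2$. Summing proves the bound. ∎

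### 6.4 Proof of Theorem 1

Our choice of $p$ satisfies the condition of Lemma 1 for every $\tau$ used. Let $G=\bar V(S)/\tau-I$. We prove by induction that every iteration begins with

$$\|G\|_q\le\tfrac14\tag{8}$$

and that its centering step succeeds in $\tilde O(\sqrt\chi)$ rounds. We use $\|X\|\le\|X\|_r\le e\|X\|$ for $r\ge q$. All transmitted numbers are polynomially bounded, so the precision required by Lemmas 4 and 5 is available.

**Initialization.** Let $S=10^5I$ and let $x$ be arbitrary. By (7), $N^{2p+2}\preceq2\cdot10^{10}\Lambda I\preceq2^pI$. Thus $T_m=SN^{-1}\succeq5\cdot10^4I$. Looking at a single coordinate gives $\mathbb P(\|x+T_m\xi\|\le100)\le0.01$.

The term added to $f_m$ has Hessian between $\Lambda(1-1/\|y\|)_+I$ and $\Lambda I$ at $y$. Therefore

$$0.98\Lambda I\preceq\mathbb E\nabla^2f_m(x+T_m\xi)\preceq1.01\Lambda I.$$

By (7), $\|V(x,S)/\tau-I\|\le0.02$ for all $x$, which gives (8). The Hessian bounds of Lemma 1 hold for all $x$, and the initial gap is polynomially bounded. Lemma 4 therefore applies.

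**The tracked matrix.** Suppose that (8) holds and that centering is complete. Lemma 3(b) gives

$$\|V(x,S)-\bar V(S)\|_F\le3\sqrt{2pd\zeta}\,\tau=\rho\tau.\tag{9}$$

So $\|G-\tilde G\|\le4\delta$ after tracking.

**Steering preserves (8).** For $t\in[0,1]$, put $S_t=Se^{tA}$, $\tau_t=e^{-\eta t}\tau$ and $G_t=\bar V(S_t)/\tau_t-I$. Then

$$\dot G_t=\mathcal K_tA+\eta(I+G_t),\qquad\langle\mathcal K_tX,Y\rangle=\frac1{\tau_t}\,\partial_u\partial_v\Psi(S_te^{uX}e^{vY})\Big|_{u=v=0}.$$

The operator $\mathcal K_t$ is self-adjoint on symmetric matrices. Indeed, exchanging $X$ and $Y$ changes the mixed derivative by the derivative of $\Psi$ along $S_t[X,Y]$. This vanishes because $[X,Y]$ is antisymmetric and $\Psi$ depends only on $SS^\top$.

The quadratic form of $\mathcal K_t$ is $\min_h\mathcal H(h,X)/\tau_t$. By Lemma 1, its spectrum lies in $[1/4,4p]$ while $\|G_t\|\le1/2$. During that time,

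$$\|\eta(I+G_t)\|_F\le\rho/16,\qquad\|\dot G_t\|_F\le5p\rho=\delta/2.$$

Hence $\|G_t\|\le1/2$ on all of $[0,1]$, and

$$\|G_t-G_0\|_F\le\delta/2,\qquad\|G_t-\tilde G\|\le5\delta.\tag{10}$$

Consider a time at which $\|G_t\|_q\ge1/4$, so that $\|G_t\|\ge1/11$. For $r=2(q-1)$, let

$$\theta=\|G_t-\tilde G\|_r/\|G_t\|_r\le154\delta.$$

We have $\|G_t^{q-1}\|_F=\|G_t\|_r^{q-1}$. Telescoping and Hölder's inequality for Schatten norms give

$$\frac{\|G_t^{q-1}-\tilde G^{q-1}\|_F}{\|G_t^{q-1}\|_F}\le q\theta(1+\theta)^q\le308q\delta.$$

Put $U=G_t^{q-1}/\|G_t^{q-1}\|_F$. Normalizing at most doubles the relative error, so $\|A/\rho+U\|_F\le616q\delta$. Therefore

$$\langle U,\dot G_t\rangle\le-\frac\rho4+4p\rho\cdot616q\delta+\frac\rho{16}<0.$$

Since $\frac d{dt}\operatorname{tr}G_t^q=q\langle G_t^{q-1},\dot G_t\rangle$, the norm $\|G_t\|_q$ cannot rise above $1/4$. This proves (8) for the next iteration.

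**The next centering.** Let $\tau'=e^{-\eta}\tau$. By Lemma 3(c) and (9), the gap of the old $x$ at $Se^A$ is at most

$$(\zeta+\rho^2+4p\rho^2)\tau\le\frac{\tau'}{10^4p}.$$

By Lemma 3(b) and (8), every point with gap at most $\tau'/(100p)$ satisfies $\frac{\tau'}2I\preceq V\preceq2\tau'I$. On that sublevel set, Lemma 1 bounds the Hessian in $h$ between $\tau'/(8\chi)$ and $4\tau'$. Lemma 4 gives $\tilde O(\sqrt\chi)=\tilde O(d^{1/4})$ rounds. This completes the induction.

**Counting rounds.** There are $n=\tilde O(1/\eta)=\tilde O(\sqrt d)$ iterations, so centering costs $\tilde O(d^{3/4})$ rounds in total. By (9) and (10), consecutive tracked matrices differ by at most $\delta/2+2\rho\le\delta$ in Frobenius norm. By Lemma 5, tracking costs $\tilde O(\sqrt d+d/K)$ rounds.

At termination, Lemma 3(a) gives $f(x)-f(x_*)\le2d\tau$. Strong convexity yields $\|x-x_*\|^2\le4d\tau\le\varepsilon^2$. ∎

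## 7 Proofs for Few Machines

### 7.1 A Preliminary Lemma

We use the Riemannian metric $\operatorname{dist}(C,C')=\|\log(C^{-1/2}C'C^{-1/2})\|_F$ on positive definite matrices.

**Lemma 6.** Let $\pi_t$ be a smooth path of Gibbs distributions as in Section 4.2, with mean $y$ and covariance $C$. If $g=\partial_t\log\pi_t$ has standard deviation $\sigma$, then

$$\|\dot y\|_{C^{-1}}\le\sigma,\qquad\|C^{-1/2}\dot CC^{-1/2}\|_F\le2\psi\sigma.$$

*Proof.* Let $Z=C^{-1/2}(Y-y)$ with $Y\sim\pi_t$. Then $\langle v,C^{-1/2}\dot y\rangle=\operatorname{Cov}(\langle v,Z\rangle,g)$. For symmetric $B$, we also have $\langle B,C^{-1/2}\dot CC^{-1/2}\rangle=\operatorname{Cov}(Z^\top BZ,g)$. By (F3), $\operatorname{Var}(Z^\top BZ)\le4\psi^2\|B\|_F^2$. Both claims follow from Cauchy–Schwarz. ∎

### 7.2 Proof of Theorem 2

Set

$$\varrho=\frac1{1000\psi},\qquad\gamma=\frac\varrho{4\sqrt{Md}},\qquad\Lambda=\frac{100\kappa\sqrt{Md}}\varrho,\qquad\beta_0=\frac{\varrho^2}{32M\Lambda}.$$

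We show that every iteration begins with

$$\sum_m\theta_m=0,\qquad\mathcal R^2:=\min_x\sum_m\|y_m-x\|_{C_m^{-1}}^2\le\varrho^2,\qquad e^{-0.02}\tilde C_m\preceq C_m\preceq e^{0.02}\tilde C_m.\tag{11}$$

The Cramér–Rao and Brascamp–Lieb inequalities give $I/(2\beta\Lambda)\preceq C_m\preceq I/\beta$.

**Initialization.** For $\theta_m=0$ and $Y\sim\pi_m$, integration by parts gives $\mathbb E\nabla f_m(Y)=0$ and $\mathbb E\langle\nabla f_m(Y),Y\rangle=d/\beta_0$. Moreover,

$$\langle\nabla f_m(y),y\rangle\ge\Lambda(\|y\|^2-2\|y\|),\qquad\|\nabla f_m(y)-\Lambda y\|\le\Lambda+1+\kappa\|y\|.$$

The first inequality yields $\mathbb E\|Y\|\le2+\sqrt{d/(\beta_0\Lambda)}$. The second then yields $\|y_m\|\le2+\frac\kappa\Lambda\sqrt{d/(\beta_0\Lambda)}$. Thus

$$\|y_m\|_{C_m^{-1}}\le\sqrt{8\beta_0\Lambda}+\frac\kappa\Lambda\sqrt{2d}\le\frac\varrho{\sqrt M},$$

which gives (11).

**Adding $u_m$.** The choice of $x$ gives $\sum_mu_m=0$ and $\sum_m\|u_m\|_{C_m}^2\le e^{0.04}\varrho^2$. Along the path $\theta_m+tu_m$, Lemma 6 applies with $\sigma=\|u_m\|_{C_m(t)}$. A first-exit argument shows that $C_m$ moves a distance at most $3\psi\|u_m\|_{C_m(0)}\le0.01$.

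Let $\bar C_m$ be the average covariance along this path. The new mean satisfies

$$y_m^+-x=(\bar C_m-\tilde C_m)u_m.$$

Since $\bar C_m$ is within a factor $e^{0.03}$ of $\tilde C_m$, the residual $\mathcal R$ falls below $\varrho/10$.

**Scaling by $e^\gamma$.** Along this path, $g$ equals $\gamma\log\pi_m$ plus a constant. By (F4), $\sigma\le\gamma\sqrt d$. By Lemma 6, each covariance moves a distance at most $2\psi\gamma\sqrt d\le0.001$. Each mean moves at most $1.01\gamma\sqrt d$ in the local norm. Hence $\mathcal R\le\varrho/2$. Step 3 then restores the last condition of (11), with $0.01$ in place of $0.02$.

All quantities are polynomially bounded, so these margins absorb rounding to $\tilde O(1)$ bits. The server rounds the $u_m$ so that they still sum to zero.

**Accuracy.** Let $z_m$ be the mode of $\pi_m$. Then $\sum_m\nabla f_m(z_m)=\sum_m\theta_m/\beta=0$. Integration by parts gives $\|y_m-z_m\|^2\le d/\beta$, and (11) gives $\|x-y_m\|^2\le1/\beta$. At termination,

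$$\|x-x_*\|\le\|\nabla f(x)\|\le2\Lambda\max_m\|x-z_m\|\le4\Lambda\sqrt{d/\beta}\le\varepsilon.$$

**Counting rounds.** There are $\tilde O(\sqrt{Md})$ iterations. In each one, the covariances move distances $s_m$ with $\sum_ms_m^2=O(1)$. Beforehand, $\operatorname{dist}(\tilde C_m,C_m)\le0.02\sqrt d$. So $\sum_m\operatorname{dist}(\tilde C_m,C_m)^2$ rises by $O(\sqrt{Md})$ per iteration.

Each transmitted eigenpair lowers this sum by $\Omega(1)$. Hence $\tilde O(Md)$ eigenpairs are sent in total. Including the initial upload, the number of rounds is $\tilde O(\sqrt{Md}+Md/K)$. ∎

### 7.3 Proof of Theorem 3

We encode pointer chasing by convex constraints. Fix an integer $\ell$ with $\ell/(2\ell+2)>1/2-\alpha$. Take a prime $w=\Theta(d^{1/(2\ell+2)})$. Let $n=w^a$, where the constant $a$ is large enough that $n\ge d^{c+3}$. The players chase $k=w^\ell$ pointers. Implied constants depend only on $\ell$ and $a$.

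**Ports.** A *state* is an element of $[n]^j$, where $j\le\ell+1$. Let $b=a(\ell+1)$. For each $j$, identify the states with distinct polynomials of degree below $b$ over $\mathbb F_w$. Let $v_s\in\mathbb R^{w^2}$ be the indicator of the graph of $s$, scaled to unit norm. Distinct states satisfy $0\le\langle v_s,v_{s'}\rangle\le\sigma:=b/w$.

A *port* is a block of $1+w^2$ variables. A nonnegative measure $\nu$ on states is encoded by

$$P(\nu)=\sum_s\nu(s)(1,v_s).$$

The linear functional $E_s(y_0,y)=y_0-\langle v_s,y\rangle$ has norm $\sqrt2$ and satisfies

$$(1-\sigma)\,\nu(\{s'\ne s\})\le E_s(P(\nu))\le\nu(\{s'\ne s\}).\tag{12}$$

**Gadgets.** A gadget of depth $i$ has state space $[n]^{\ell-i+1}$, an input port and an output port. It represents $w^i$ consecutive pointer maps. Their composition $F$ acts on the last coordinate of the state.

At depth zero, the only constraint is that (input, output) lies in the cone generated by the pairs $\big((1,v_s),(1,v_{F(s)})\big)$.

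At depth $i+1$, split the maps into $w$ consecutive groups, numbered $t=1,\dots,w$. For each $t$ and each $r\in\mathbb F_w$, create a child $(t,r)$ of depth $i$ that represents group $t$. Add one *routing constraint*. It requires a nonnegative measure $\nu$ on tuples $(s,j_1,\dots,j_w)$ with the following properties, where $j_0$ denotes the last coordinate of $s$.

- The parent's input encodes the marginal of $s$.
- The parent's output encodes the marginal of $s$ with its last coordinate replaced by $j_w$.
- The input and output of child $(t,r)$ encode the marginals of $(s,j_{t-1})$ and $(s,j_t)$ under $\nu$ restricted to $\{s(t)=r\}$.

This constraint is a polyhedral cone that does not depend on the maps. A gadget of depth $\ell$ has $O(w^{2\ell+2})$ variables. We choose $w$ so that this is at most $d$, and pad with unused variables.

**Completeness.** For any $s$, there is a feasible point with input $(1,v_s)$ and output $(1,v_{F(s)})$. Follow the true pointers through the children $(t,s(t))$, and set all other children to zero. This point has squared norm at most $2d$.

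**Soundness.** Suppose a point lies within distance $\omega$ of every constraint. We claim that each gadget of depth $i$ satisfies, for every state $s_*$,

$$E_{F(s_*)}(\text{output})\le(1+O(\sigma))\,E_{s_*}(\text{input})+O(w^i\omega).\tag{13}$$

At depth zero this follows from (12). For the inductive step, take a measure $\nu$ that represents the routing ports to within $\omega$. Let $j_t^*$ be the true pointers starting from $s_*$, and define

$$u=\nu(s\ne s_*),\qquad z_t=\nu(s=s_*,\ j_t\ne j_t^*),\qquad o_t=\nu\big(s\ne s_*,\ s(t)=s_*(t)\big).$$

Two distinct polynomials agree at fewer than $b$ points, so $\sum_to_t\le bu$. Applying (12) and (13) to child $(t,s_*(t))$ gives

$$z_t+o_t\le(1+O(\sigma))(z_{t-1}+o_t)+O(w^i\omega).$$

Now $z_0=0$ and $w\sigma=O(1)$, so $z_w=O(\sigma u+w^{i+1}\omega)$. By (12),

$$E_{F(s_*)}(\text{output})\le u+z_w+2\omega,\qquad(1-\sigma)u\le E_{s_*}(\text{input})+2\omega.$$

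These inequalities prove (13) at depth $i+1$.

**The losses.** Take one gadget of depth $\ell$ and constrain its input to equal $(1,v_1)$. Give this constraint and all routing constraints to machine 1. Give each depth-zero constraint to the owner of its map. Set

$$f_m(x)=\tfrac12\|x\|^2+d^3\sum_{\mathcal C\text{ held by }m}\min_{y\in\mathcal C}\|x-y\|^2.$$

Each port occurs in at most two constraints. So Assumption 1 holds with $\mu=1$, $L=5d^3$ and $D=3d^3$.

By completeness, $f(x_*)\le d$. An $\varepsilon$-solution therefore lies within $\omega=2/d$ of every constraint, and $w^\ell\omega=o(1)$. The top routing constraint shows that the first coordinate of its output is $1+o(1)$. By (12) and (13), the output lies within $o(1)$ of $(1,v_{F(1)})$. It thus identifies the endpoint $F(1)$.

Both players can simulate the server. A protocol with fewer than $k/2$ rounds would then find the endpoint using fewer than $k$ messages and at most $kd^c$ bits. This contradicts (F5). Since $k/2\ge d^{1/2-\alpha}$ for large $d$, the theorem follows. ∎
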